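# Median Selection with an Optimal Number of Strong Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finding the exact median of $n$ elements with two comparison oracles: a strong one that is always right, and a weak one that makes persistent errors with probability $p<1/2$. Fan and Kang (NeurIPS 2025) use $O(n\log n)$ weak and $\tilde O(n^{3/4})$ strong comparisons, and known results on noisy sorting reduce the latter to $O(\log n)$. We determine the optimal number of strong comparisons to second order, and the answer does not depend on $n$. Let the failure probability be $\delta\ge e^{-\sqrt n}$, and put $L=\ln(1/\delta)$ and $D=(1-2p)\ln\frac{1-p}{p}$. The optimum is $2L/D\pm O(\log L)$ in expectation. Under a hard budget it is $2L/D+(\kappa+o(1))\sqrt L$, for an explicit $\kappa=\kappa(p)>0$. Our algorithms work for every fixed $p<1/2$, take $O(n\log(n/\delta))$ time, and make $(1+\varepsilon)n\ln(n/\delta)/D$ weak comparisons. This last constant is also optimal, as part of a tight trade-off between the two oracles.

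## 1 Introduction

With reliable comparisons, the element of rank $\lfloor n/2\rfloor$ can be found at linear cost. Reliable judgments, however, may require an expert or an experiment, while a crowd or a learned predictor supplies unreliable ones cheaply. Fan and Kang [2025] model this with a strong oracle and a weak oracle. The weak oracle's errors are *persistent*, so repeating a question does not help. Their main theorem finds the median with probability $1-O(n^{-1/4})$ using $O(n\log n)$ weak and $\tilde O(n^{3/4})$ strong comparisons.

We ask how many comparisons of each kind are necessary. Consider an element $d$ ranks away from the median. Only $d$ weak answers distinguish its true position from the median position, and they carry a log-likelihood ratio of about $Dd$. This suggests that about $\ln(1/\delta)/D$ elements on each side of the median need a strong comparison, and that no others do.

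The obstacle to achieving this count is dependence. An algorithm must locate the relevant pairs from the same answers that it then uses as evidence. Reserving a constant fraction of those answers for the first task would spoil the leading constant. We reuse all of them, and bound the location error by a very light-tailed random variable that is independent of the answers about the element being tested.

### 1.1 Related Works

#### 1.1.1 Selection with Reliable or Independently Noisy Comparisons

Blum et al. [1973] select in deterministic linear time. Floyd and Rivest [1975] bracket the target between two pivots, an idea used by Fan and Kang and again here. When repeated queries have independent errors, the median costs $\Theta(n\log(n/\delta))$ noisy comparisons [Feige et al., 1994]. The sharp constant $1/D$ is known for threshold functions and counting with noisy bit queries [Wang et al., 2025, Gu et al., 2025]. These results involve no strong oracle.

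#### 1.1.2 Algorithms with Two Oracles

Bai and Coester [2023] sort with dirty and clean comparisons, and Vitercik et al. [2023] sort crowdsourced data with expert verifications. Oettershagen [2026] studies top-$k$ identification with exact values and repeatable noisy values. The closest work is Fan and Kang [2025], whose model we adopt. We do not address their second topic, selection under a known partial order.

#### 1.1.3 Sorting with Persistent Errors

Braverman and Mossel [2008] place every element within $O(\log n)$ positions of its rank, with high probability, for any fixed $p<1/2$. They use $O(n\log n)$ weak comparisons and polynomial time. Geissmann et al. [2025] achieve this in $O(n\log n)$ time for $p<1/4$. In either case, exact selection among the middle $O(\log n)$ positions finds the median with $O(\log n)$ strong comparisons. This consequence is the best earlier bound we know.

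We borrow two ideas from this literature. One is a union bound over all possible contents of a window [Braverman and Mossel, 2008]. The other is sorting shrinking windows by win counts [Geissmann et al., 2017]. We also use the sequential test of Wald [1945] and a stopping rule in the style of Lepski [1990].

### 1.2 Our Results

Throughout, $p\in(0,1/2)$ is fixed and known, and $e^{-\sqrt n}\le\delta\le1/10$. Write
$$L=\ln\frac1\delta,\qquad \ell=\ln\frac n\delta,\qquad \gamma=1-2p,\qquad \lambda=\ln\frac{1-p}{p},\qquad D=\gamma\lambda .$$
With $\Phi$ the standard normal distribution function, define
$$F(\theta)=\frac{2\sqrt{1-\gamma^2}}{\gamma\sqrt D}\int_{-\infty}^{\infty}\Big[\ln\big(1+(e^\theta-1)\Phi(t)\big)-\theta\Phi(t)\Big]dt,\qquad \kappa=\frac2D\,F(D/2).$$
Strict concavity of the logarithm gives $\kappa>0$. An algorithm is *$\delta$-correct* if it returns the median with probability at least $1-\delta$ on every input. Let $S$ and $W$ be its numbers of strong and weak comparisons.

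**Optimal Use of the Strong Oracle.** In the next two theorems the error terms are uniform in $n$, and $o(1)$ refers to $\delta\to0$.

**Theorem 1 (Main Result 1).** *Fix $\varepsilon>0$. There are two $\delta$-correct algorithms that always run in $O(n\ell)$ time and have $W\le(1+\varepsilon)n\ell/D$, such that:*

*(a) the first has $\mathbb E S\le 2L/D+O(\log L)$;*

*(b) the second always has $S\le 2L/D+(\kappa+o(1))\sqrt L$.*

**Theorem 2 (Main Result 2).** *Consider any $\delta$-correct algorithm, with unlimited time and weak comparisons.*

*(a) On every input, $\mathbb E S\ge 2L/D-O(\log L)$.*

*(b) If always $S\le s$, then $s\ge 2L/D+(\kappa-o(1))\sqrt L$.*

In particular, $O(1)$ strong comparisons find the exact median with probability $0.99$, however large $n$ is. At $\delta=n^{-1/4}$ the bounds compare as follows.

| Source | Noise | Time | Weak | Strong |
|---|---|---|---|---|
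| Fan and Kang | $p<1/2$ | $O(n\log n)$ | $O(n\log n)$ | $\tilde O(n^{3/4})$ |
| Via Braverman and Mossel | $p<1/2$ | $n^{O(\gamma^{-4})}$ | $O(n\log n)$ | $O(\log n)$ |
| Via Geissmann et al. | $p<1/4$ | $O(n\log n)$ | $O(n\log n)$ | $O(\log n)$ |
| Theorem 1(b) | $p<1/2$ | $O(n\log n)$ | $(\frac54+\varepsilon)\frac{n\ln n}{D}$ | $\frac{\ln n}{2D}+(\frac\kappa2+o(1))\sqrt{\ln n}$ |

**The Trade-off Between the Oracles.** Each additional strong comparison is worth about $\ell/D$ weak ones, and no more.

**Theorem 3 (Main Result 3).** *Let $n\to\infty$.*

*(a) For fixed $\alpha\in[0,1]$ and $\varepsilon>0$, some $\delta$-correct algorithm always has $S\le(\alpha+\varepsilon)n$ and $W\le(1-\alpha+\varepsilon)n\ell/D$.*

*(b) Every $\delta$-correct algorithm has an input on which $S+DW/\ell\ge(1-o(1))n$ with probability at least $1-2\delta-o(1)$.*

Fan and Kang argue informally that $O(n)$ weak and $o(n)$ strong comparisons cannot suffice. Part (b) proves this with the sharp constant.

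## 2 Preliminary

### 2.1 Oracles and Notation

The input has $n$ distinct elements. The strong oracle compares any two correctly. The weak oracle holds one fixed answer for each unordered pair, and these answers are wrong independently with probability $p$.

For the analysis only, we name the elements $[n]=\{1,\dots,n\}$ by rank. The median is then $k=\lfloor n/2\rfloor$. Intervals are sets of integers, and $I(j,r)=(j-r,j+r]\cap[n]$.

Put $w(x,y)=1$ if the weak oracle says $x>y$, put $w(x,y)=-1$ if it says $x<y$, and let $w(x,x)=0$. The centered answer is $\bar w(x,y)=w(x,y)-\gamma\,\mathrm{sgn}(x-y)$. A set in place of an argument means summation over that set. Implicit constants, and constants written $c>0$, may depend on $p$ and $\varepsilon$.

For $x\ne k$, let $E_x$ consist of the pairs $\{x,y\}$ with $x<y\le k$ or $k\le y<x$. These sets are disjoint, and $|E_x|=|x-k|$. The *margin* $\mu_x$ is the number of right weak answers in $E_x$ minus the number of wrong ones. Margins are therefore independent. Given a radius $m<k$, let
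$$N(u)=\#\{x:\ 1\le|x-k|\le m,\ \mu_x\le u\}.$$

### 2.2 Probabilistic Tools

We use Hoeffding's inequality: a sum of $q$ independent variables, each confined to an interval of length 2, exceeds its mean by $v$ with probability at most $e^{-v^2/(2q)}$.

Next, consider a walk from 0 with i.i.d. steps in $[-1,1]$ of mean at most $-\gamma_0\in(-1,0)$. With $\lambda_0=\ln\frac{1+\gamma_0}{1-\gamma_0}$,
$$\Pr[\text{the walk is ever at least } v]\le e^{-\lambda_0v}.\tag{1}$$
Indeed, convexity gives $\mathbb E e^{\lambda_0\cdot\text{step}}\le\cosh\lambda_0-\gamma_0\sinh\lambda_0=1$, so the maximal inequality for nonnegative supermartingales applies.

## 3 Median Selection with Few Strong Comparisons

### 3.1 Algorithm

**High-Level Idea.** We first use the weak oracle to discard all but $O(L)$ elements. We then estimate the set of the $j$ smallest elements for every $j$ near $k$. These estimates give each survivor a label, low or high, and a confidence in that label. The least confident survivors enter two knockout tournaments played with the strong oracle, at essentially one comparison per entrant.

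**Parameters.** We choose, in this order, a small $\eta\in(0,\gamma)$, a large power of two $b\ge32$, and large constants $r_0$ and $C_0\ge r_0$. They depend only on $p$ and $\varepsilon$. A *scale* is a power of two $r\ge r_0$. Write $r'=r/b$ and $t(r)=80r^{2/3}/\gamma$, and take $r_0$ so that $t(r)\le\eta r'/32$ at every scale. Put
$$\gamma'=\gamma-\eta,\qquad \lambda'=\ln\frac{1+\gamma'}{1-\gamma'},\qquad h=\Big\lceil\frac{\ln(100n/\delta)}{\lambda'}\Big\rceil,\qquad T=\Big\lceil\frac{8\lambda'}{\gamma'^2}\Big\rceil h .$$
If $n$ is below a suitable constant, we use the strong oracle alone. So assume that $n$ is large.

**States and reference sets.** A *state* is a partition $(\mathrm{Lo},V,\mathrm{Hi})$ of the input. It is *usable at $(j,r)$* if $|V|\le2r+1$, $|\mathrm{Lo}|\le j-r'$ and $|\mathrm{Hi}|\le n-j-r'$.

The *exact score* of $x\in V$ is $w(x,V)$. Its *sampled score* is $|V|$ times the average of $w(x,y)$ over a large constant number of independent uniform $y\in V$. Sort $V$ by increasing score, of either kind. For $|i-j|\le r'$, let $B(i)$ consist of $\mathrm{Lo}$ and the first $i-|\mathrm{Lo}|$ elements of $V$. The *reference sets* are
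$$R^-=B(j-r'/2)\setminus B(j-r'),\qquad R^+=B(j+r')\setminus B(j+r'/2).$$
They approximate $J^-=(j-r',\,j-r'/2]$ and $J^+=(j+r'/2,\,j+r']$.

The *low test* for $x$ adds up $w(y,x)$ for independent uniform $y\in R^-$. It accepts as soon as the sum reaches $h$, and rejects if this has not happened after $T$ draws. The *high test* does the same with $w(x,y)$ and $y\in R^+$.

**Algorithm 1: Narrow**

```
1  (Lo, V, Hi) ← (∅, input, ∅);  r ← least power of two ≥ n
2  while r/b ≥ C₀L do
3      sort V by sampled scores; form B(k), R⁻, R⁺ at (k, r)
4      for each x in V do
5          run both tests, the low test first iff x ∈ B(k);
           at the first acceptance, stop and move x to Lo or Hi accordingly
6      r ← r/b
7  return (Lo, V, Hi) and r
```

**Algorithm 2: Cut($j$)**, run on a copy of the output of Narrow

```
1  ρ ← 2r;  sort V by exact scores;  B ← B(j)
2  while ρ/b ≥ r₀ do
3      form R⁻, R⁺ at (j, ρ)
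4      move each x in V with w(x,R⁻) < 0 to Lo,
       and each other x in V with w(x,R⁺) > 0 to Hi
5      ρ ← ρ/b;  if the state is not usable at (j, ρ) then return B
6      sort V by exact scores;  if |B(j) △ B| > 2t(bρ) then return B
7      B ← B(j)
8  return B
```

We abort with an arbitrary output if the state is unusable at line 3 of Narrow or line 1 of Cut. We also abort if Narrow is about to exceed $(1+\varepsilon/2)n\ell/D$ weak comparisons.

**Algorithm Description.**

1. Run Narrow. Its final scale $r\in[C_0L,bC_0L)$ is not random. Put $m=r/4$, and query the weak oracle on all pairs in $V$.
2. Compute $B_j=\mathrm{Cut}(j)$ for all $|j-k|\le m$. Label $x$ *low* if $x\in B_k$, and *high* otherwise.
3. Give each $x\in V$ the *confidence*
$$Z_x=\max_j\big(w(x,B_j\cap V)-w(x,B_k\cap V)\big).$$
Here $j$ ranges over $[k-m,k]$ if $x$ is labeled low, and over $[k,k+m]$ otherwise. List $V$ by increasing confidence. Let $M_i$ be the first $i$ elements, or all of $V$ if $i>|V|$.
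4. Fix two balanced knockout trees whose leaves are the low-labeled and the high-labeled elements of $V$, in list order. Define Repair($i$) as follows. With only $M_i$ present, use strong comparisons to find the maximum of the low tree and the minimum of the high tree. While the former is larger, exchange the two elements and replay their paths. Return the final maximum of the low tree, or anything if that tree is empty. Exchanges are made on a copy, and matches played before any exchange are remembered across calls.
5. For Theorem 1(a), put $H=(L+3\ln r)/\lambda$. Return Repair($i$) for $i=\#\{x:Z_x\le H\}$.
6. For Theorem 1(b), take a budget $s$. Call Repair($s-d$) for $d=2^{\lfloor\log_2s\rfloor},\dots,4,2,1$, halting before the budget is exceeded. Return the result of the last completed call, or anything if there is none.

### 3.2 Analysis

The windows depend on the weak answers, so we need a guarantee that covers all windows at once. It must also leave the answers about one element $z$ unrestricted. The choice $z=0$ means that there is no such element.

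Fix $j$ and a scale $r$ with $r/16\le\min(j,n-j)$. A state is a *$(j,r)$-bracket up to $z$* if, after deleting $z$,
$$\mathrm{Lo}\subseteq[1,j-r/16],\qquad \mathrm{Hi}\subseteq(j+r/16,n],\qquad V\subseteq I(j,r).$$
Put $U=I(j,r)\setminus\{z\}$. Call $(j,r)$ *$z$-regular* if

- **(R1)** $|\bar w(A,A')|\le4r\sqrt{|A|}$ for all $A,A'\subseteq U$;
- **(R2)** $|\bar w(x,J^\pm\setminus\{z\})|\le\eta r'/4$ for all $x\in U$.

**Lemma 4 (Reference Sets).** *The pair $(j,r)$ is $z$-regular except with probability $O(e^{-cr})$. If it is, every $(j,r)$-bracket up to $z$ is usable and has the following properties.*

*(i) Exact scores give $|B(i)\triangle[i]|\le t(r)$ for all $|i-j|\le r'$. Sampled scores give the bound $\eta r'/16$, except with probability $e^{-cr}$ over the samples.*

*(ii) Suppose these errors are at most $\eta r'/16$, and let $x\in V\setminus\{z\}$. The average of $w(x,y)$ over $y\in R^\pm$ is at least $\gamma'$ if $x$ is above all of $J^\pm$. It is at most $-\gamma'$ if $x$ is below all of $J^\pm$.*

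Almost every element is discarded by its first test, after about $\ell/D$ draws. This determines the weak cost.

**Lemma 5 (Narrowing).** *With probability at least $1-\delta/4$, Narrow does not abort and returns a state with $\mathrm{Lo}\subseteq[1,k-r/2]$, $\mathrm{Hi}\subseteq(k+r/2,n]$ and $V\subseteq I(k,r)$.*

For the rest of this section, $r$ is the final scale. Let $\mathcal G$ be the event that:

- the conclusion of Lemma 5 holds;
- $(j,2r)$ is $z$-regular for all $|j-k|\le m$ and $z\in I(k,r)$;
- each $x\in I(k,r)$ with $x<k-m$ has $w((k-m,k],x)\ge\gamma m/2$, and each with $x>k+m$ has $w(x,(k,k+m])\ge\gamma m/2$.

By Lemmas 4 and 5 and Hoeffding's inequality, $\Pr[\mathcal G^c]\le\delta/4+O(r^2e^{-cr})\le\delta/2$ for large $C_0$.

The next lemma removes the dependence described in the introduction. The estimates $B_j$ may depend on the answers about $z$, but the bound on their error does not.

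**Lemma 6 (Cut Errors).** *For $z\in I(k,r)$ and $|j-k|\le m$ there is a random variable $K_{z,j}$, determined by the weak answers on pairs not containing $z$, such that $|B_j\triangle[j]|\le K_{z,j}$ on $\mathcal G$. With $K_z=\max_jK_{z,j}$, for all $v,a\ge0$,*
$$\Pr[K_{z,j}\ge v]=O\big(e^{-cv^{3/2}}\big),\qquad \mathbb Ee^{aK_z}\le r\,e^{O(1+a^3)}.$$
*The constants do not depend on $C_0$.*

Let $K=\max_j|B_j\triangle[j]|$. On $\mathcal G$ we have $K\le K_z$ for every $z\in I(k,r)$. Call $x$ *critical* if $x=k$ or $x\in B_k\triangle[k]$. On $\mathcal G$ there are at most $K+1$ critical elements, all in $V$. Critical elements rarely have high confidence, and few other elements have low confidence.

**Lemma 7 (Confidences).** *For each $x\in I(k,r)$ there is an integer $Y_x\ge0$, determined by the weak answers on pairs containing $x$, with $\Pr[Y_x\ge v]\le2e^{-\lambda v}$ for all real $v$. On $\mathcal G$:*

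*(i) every critical $x$ has $Z_x\le Y_x+2K$;*

*(ii) if $v+2K+1\le\gamma m/2$, then $\#\{y\in V:Z_y\le v\}\le K+1+N(v+2K+1)$.*

Each wrong label adds only logarithmically many matches to the tournaments.

**Lemma 8 (Repair).** *Calls to Repair with arguments $i_1\le\dots\le i_q$ use at most $i_q+O\big(q(1+|B_k\triangle[k]|)\log r\big)$ strong comparisons in total. No call uses more than $O(r\log r)$. If $M_i$ contains every critical element, Repair($i$) returns the median.*

It remains to count small margins. The mean of $N(u)$ gives the leading term of Theorem 1, and its fluctuations give $\kappa$.

**Lemma 9 (Small Margins).** *Let $m<k$ be any radius, and let $u$ be an integer with $0\le u\le\gamma m/2$. Put $q_x=\Pr[\mu_x\le u]$. Then $\mathbb EN(u)=2u/\gamma+O(1)$. For any fixed continuous $g$ with $|g(q)|=O(\min(q,1-q))$, as $u\to\infty$ and uniformly in $m$,*
$$\sum_{1\le|x-k|\le m}g(q_x)=\frac{2\sqrt{1-\gamma^2}}{\gamma\sqrt D}\Big(\int_{-\infty}^{\infty} g(\Phi(t))\,dt+o(1)\Big)\sqrt{\lambda u}.\tag{2}$$
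*In particular, for fixed $\theta>0$,*
$$\ln\mathbb Ee^{\theta N(u)}=2\theta u/\gamma+(F(\theta)+o(1))\sqrt{\lambda u}.\tag{3}$$

Appendix A proves the lemmas, and Appendix B derives Theorem 1.

### 3.3 Generalization to Any Rank

**Corollary 10.** *An element of any given rank $k'$ can be found with probability at least $1-\delta$, using $O(n\ell)$ weak comparisons and meeting either strong-comparison bound of Theorem 1.*

To see this, add $n-k'$ dummy elements below the input and $k'$ above it. The target is the median of the resulting $2n$ elements. Simulate both oracles on pairs containing a dummy, drawing each weak answer once and storing it.

## 4 Lower Bounds and the Trade-off

### 4.1 Motivation and Overview

Moving an element $x$ into the median position reverses exactly the pairs in $E_x$. If $\mu_x$ is small, the weak answers cannot exclude this move, so a strong comparison in $E_x$ is needed. The sets $E_x$ are disjoint, so no strong comparison serves two elements.

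For the trade-off we use inputs in which each comparison depends on only one hidden sign. The median reveals the product of the signs. Almost every sign must therefore be learned, either by one strong comparison or by about $\ell/D$ weak ones.

### 4.2 Theoretical Framework

The first observation is made precise by a standard change of measure.

**Lemma 11 (Unchecked Elements).** *For every $\delta$-correct algorithm, every input, every radius $m<k$ and every $u\ge0$,*
$$\Pr[S<N(u)]\le(2m+1)\,\delta\,e^{\lambda u}.$$

The same variable $N(u)$ thus controls the upper and lower bounds, which is why they agree to second order. Appendix C proves Theorem 2, and Appendix D proves Theorem 3.

## Conclusion

The number of strong comparisons needed for the median is governed by the failure probability and not by the input size. It is $2L/D$ to first order, and a hard budget adds $(\kappa+o(1))\sqrt L$. Both optima are attainable together with the best weak-comparison constant, up to a factor $1+\varepsilon$. The results assume a fixed, known $p$. The hidden constants have not been optimized, and we make no claim about performance on small inputs.

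## A Proofs Deferred from Main Text

### A.1 Proof for Lemma 4

**1. Regularity.** For fixed $A,A'$, pairs inside $A\cap A'$ cancel in $\bar w(A,A')$. At most $2r|A|$ independent centered terms remain. The inequality in (R1) therefore fails with probability at most $2e^{-4r}$, and there are at most $16^r$ choices of $(A,A')$. Condition (R2) fails with probability at most $8re^{-\eta^2r'/16}$. The total is $O(e^{-cr})$.

**2. Usability.** A bracket up to $z$ has $|V|\le2r+1$ and $|\mathrm{Lo}|\le j-r/16+1\le j-r'$. The bound on $|\mathrm{Hi}|$ is symmetric.

**3. From scores to prefixes.** Suppose $V$ is sorted by a function $f$, and $|f(x)-\mathrm{rank}_V(x)|\le a$ apart from at most $a'$ exceptions. Let $P$ be the first $q$ elements of the list, and let $V_q$ be the $q$ smallest elements of $V$.

If $|P\setminus V_q|>2a+a'$, then $P\setminus V_q$ contains a non-exceptional $x$ of rank above $q+2a$. Also $V_q\setminus P$ contains a non-exceptional $y$. Then $f(x)>q+a\ge f(y)$, although $x$ precedes $y$. Hence $|P\triangle V_q|\le4a+2a'$.

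For $|i-j|\le r'$, the set $\mathrm{Lo}\cup(V\cap[i])$ agrees with $[i]$ except possibly at $z$. So $V\cap[i]=V_{q'}$ for some $q'$ within 1 of $i-|\mathrm{Lo}|$. This gives
$$|B(i)\triangle[i]|\le4a+2a'+2.\tag{4}$$

**4. Exact scores.** We have $w(x,V)=\gamma(2\,\mathrm{rank}_V(x)-|V|-1)+\bar w(x,V)$. Let $A$ be the set of $x\in V\setminus\{z\}$ with $\bar w(x,V\setminus\{z\})>r^{2/3}$. By (R1), $|A|r^{2/3}\le4r\sqrt{|A|}$, so $|A|\le16r^{2/3}$. The same holds for negative deviations. Restoring $z$ changes each sum by at most 2.

Apply (4) to $f(x)=(w(x,V)/\gamma+|V|+1)/2$, with $a=(r^{2/3}+2)/(2\gamma)$ and $a'=32r^{2/3}+1$. The resulting bound is at most $t(r)$.

**5. Sampled scores.** Put $\beta=\eta/(192b)$. With a large constant number of samples, each sampled score is within $2\gamma\beta r$ of the exact score except with probability $\beta/6$. Given the weak answers and the state, these events are independent. Thus at most $\beta r$ of them fail, except with probability $e^{-cr}$. Increasing $a$ and $a'$ by $\beta r$ in (4) gives $t(r)+6\beta r\le\eta r'/16$.

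**6. Reference sets.** The sets $R^\pm$ and $J^\pm$ have size $r'/2$, and $|R^\pm\triangle J^\pm|\le\eta r'/8$. By (R2),
$$\Big|w(x,R^\pm)-\gamma\sum_{y\in J^\pm}\mathrm{sgn}(x-y)\Big|\le\frac{\eta r'}8+\frac{\eta r'}4+2\le\eta|R^\pm|.$$
This proves (ii). ∎

### A.2 Proof for Lemma 5

Choose $\eta$ so that $1/(\gamma'\lambda')\le(1+\varepsilon/8)/D$. The ratio $T/\ell$ is bounded independently of $b$, so we can choose $b$ with $24T/b\le\varepsilon\ell/(8D)$. We analyze Narrow without its budget, and then bound the probability of exceeding it.

**1. Correctness.** For large $C_0$, the pair $(k,r)$ is $0$-regular at every scale used, except with probability $\delta/20$. Fix such weak answers. The initial state is a bracket.

Suppose a round starts with a bracket and its sampled order meets the bound in Lemma 4(i). The low test should accept elements below $J^-$ and reject those above it. The high test should accept elements above $J^+$ and reject those below it. By Lemma 4(ii) and (1), a wrong acceptance has probability at most $e^{-\lambda'h}$. Since $T\ge2h/\gamma'$, a wrong rejection has probability at most $e^{-\gamma'^2T/8}\le e^{-\lambda'h}$. Both are at most $\delta/(100n)$.

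If no test errs, the round ends with $\mathrm{Lo}\subseteq[1,k-r'/2]$, $\mathrm{Hi}\subseteq(k+r'/2,n]$ and $V\subseteq I(k,r')$. This is a bracket at the next scale, and it has the claimed form.

Let $r_1<2n/b$ be the second scale. Until the first failure, the sizes of $V$ in all rounds after the first sum to at most $3r_1$. Hence there are at most $4n$ tests, which contribute failure probability at most $\delta/25$. The sampled orders contribute at most $\delta/20$ for large $C_0$.

**2. Cost.** In the first round, call $x$ *easy* if $x\notin I(k,r_1)$ and $x\notin B(k)\triangle[k]$. All but at most $3r_1$ elements are easy. The first test of an easy element has drift at least $\gamma'$ and cannot overshoot $h$. By Wald's identity, its expected length is at most
$$h/\gamma'\le(1+\varepsilon/8)\ell/D+O(1).$$
Given the weak answers and the order, these lengths are independent and lie in $[0,T]$. Their sum exceeds its mean by $\varepsilon n\ell/(8D)$ with probability $e^{-\Omega(n)}\le\delta/20$.

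If no test errs, easy elements are tested only once. All other tests cost at most $2T\cdot6r_1\le\varepsilon n\ell/(8D)$, and sampled scores cost $O(n)$. For large $n$ the total is within the budget. The four failure probabilities sum to less than $\delta/4$. ∎

### A.3 Proof for Lemma 6

Among the scales $2r,2r/b,2r/b^2,\dots$, let $\bar\rho$ be the largest $\rho$ for which $(j,\rho)$ is not $z$-regular. Put $\bar\rho=r_0$ if there is none. Define $K_{z,j}=4t(b\bar\rho)$. This involves no pair containing $z$.

Lemma 4 gives $\Pr[\bar\rho\ge v]=O(e^{-cv})$, which implies the tail bound. Since $av-cv^{3/2}/2=O(a^3)$ is an upper bound uniform in $v\ge0$, we get $\mathbb Ee^{aK_{z,j}}\le e^{O(1+a^3)}$. Summing over the $2m+1\le r$ values of $j$ gives the moment bound for $K_z$.

Now assume $\mathcal G$. The input to Cut($j$) is a $(j,2r)$-bracket, and $(j,2r)$ is $z$-regular. Let $\rho^*$ be the smallest scale in the sequence such that it and all larger ones are $z$-regular. Then $\rho^*\le b\bar\rho$.

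At a $z$-regular scale $\rho$, Lemma 4(ii) shows that line 4 turns a $(j,\rho)$-bracket up to $z$ into a $(j,\rho/b)$-bracket up to $z$. By induction and Lemma 4(i), at every scale $\rho\ge\rho^*$ the state is usable and $|B(j)\triangle[j]|\le t(\rho)$. By the triangle inequality, line 6 does not stop the procedure at these scales. So Cut adopts an estimate with error at most $t(\rho^*)$.

Whatever happens afterwards, line 6 limits the total further change to
$$\sum_{i\ge0}2t(\rho^*/b^i)\le3t(\rho^*).$$
The final error is at most $4t(\rho^*)\le K_{z,j}$. ∎

### A.4 Proof for Lemma 7

Put $G_x(j)=w(x,[j])-w(x,[k])$. Let $Y_x$ be the maximum of $G_x(j)$ over $[k-m,k]$ if $x>k$, over $[k,k+m]$ if $x<k$, and over both ranges if $x=k$. As $j$ moves away from $k$ in such a range, $G_x(j)$ is a walk with independent $\pm1$ steps of mean $-\gamma$, apart from the zero step $w(k,k)$. Inequality (1) gives the tail bound.

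Every $B_j$ contains $\mathrm{Lo}$ and avoids $\mathrm{Hi}$. The expression maximized in $Z_x$ therefore equals $w(x,B_j)-w(x,B_k)$, which is within $2K$ of $G_x(j)$. A critical $x$ is either labeled low with $x\ge k$, or labeled high with $x\le k$. So its range of $j$ is included in the range defining $Y_x$. This proves (i).

Now let $y\in V$ be non-critical, with $Z_y\le v$. If $|y-k|>m$, taking $j=k\pm m$ and using $\mathcal G$ gives $Z_y\ge\gamma m/2-2K>v$, which is impossible. So $|y-k|\le m$, and we may take $j=y$. We have $G_y(y)=\mu_y$ for $y<k$, and $G_y(y)=\mu_y-w(y,k)$ for $y>k$. Hence $\mu_y\le v+2K+1$. Adding the at most $K+1$ critical elements proves (ii). ∎

### A.5 Proof for Lemma 8

The present leaves form a prefix of each tree. Matches at nodes whose leaves are all present are shared between calls, and there are at most $i_q$ of them. Each level of a tree has at most one partly present node, which adds $O(\log r)$ matches per call. Each exchange costs $O(\log r)$ comparisons.

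Fix $M=M_i$ and put $M^-=M\cap B_k$. Let $M^*$ be the set of the $|M^-|$ smallest elements of $M$. Each exchange replaces a non-member of $M^*$ in the low tree by a member. So there are $|M^-\setminus M^*|\le|V|=O(r)$ exchanges, and the output is $\max M^*$.

Both $M^*$ and $M\cap[k]$ are initial segments of $M$. Their sizes differ by at most $|M^-\triangle(M\cap[k])|\le|B_k\triangle[k]|$. Hence $|M^-\triangle M^*|\le2|B_k\triangle[k]|$, and there are at most $|B_k\triangle[k]|$ exchanges. This proves both cost bounds.

If $M$ contains all critical elements, then $B_k$ and $[k]$ agree outside $M$. Since $|B_k|=k$, we get $M^*=M\cap[k]$, whose maximum is $k$. ∎

### A.6 Proof for Lemma 9

Let $X_d$ be the $\pm1$ walk with drift $\gamma$, and put $P_d=\Pr[X_d\le u]$. Each $d\in[m]$ corresponds to two elements with $q_x=P_d$.

The walk first reaches $u$ after $u/\gamma$ steps in expectation. It then spends $O(1)$ expected further steps at or below $u$. Thus $\sum_{d\ge1}P_d=u/\gamma+O(1)$. For $d>2u/\gamma$ we have $P_d\le e^{-\gamma^2d/8}$. These terms, which include all $d>m$, contribute $O(1)$ to this sum and to (2). The formula for $\mathbb EN(u)$ follows.

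For $1\le d\le2u/\gamma$, put $\sigma=\sqrt{1-\gamma^2}$ and write $d=u/\gamma-t(\sigma/\gamma)\sqrt{u/\gamma}$. The central limit theorem gives $P_d\to\Phi(t)$ for fixed $t$. Hoeffding's inequality gives
$$\min(P_d,1-P_d)\le e^{-(\gamma d-u)^2/(2d)}\le e^{-\sigma^2t^2/4}.$$
View the sum over $d$ as the integral of a step function of $t$. Dominated convergence yields
$$\sum_dg(P_d)=\frac\sigma\gamma\sqrt{\frac u\gamma}\Big(\int g(\Phi(t))\,dt+o(1)\Big).$$
Since $u/\gamma=\lambda u/D$, doubling gives (2).

By independence, $\ln\mathbb Ee^{\theta N(u)}=\sum_x\ln(1+(e^\theta-1)q_x)$. Taking $g(q)=\ln(1+(e^\theta-1)q)-\theta q$ gives (3). ∎

### A.7 Proof for Lemma 11

Fix $x\ne k$. Form a second input by moving $x$ to the position immediately on the other side of $k$. Its median is $x$, and it differs from the original input exactly on $E_x$. The probability of a table of weak answers under the second input is $e^{-\lambda\mu_x}$ times its probability under the original.

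Let $\mathcal A_x$ be the event that, on the original input, the algorithm returns $k$, makes no strong comparison in $E_x$, and $\mu_x\le u$. For any table and random seed in $\mathcal A_x$, the run on the second input is identical, and its answer is wrong. Therefore $\delta\ge e^{-\lambda u}\Pr[\mathcal A_x]$.

The sets $E_x$ are disjoint. So if $S<N(u)$, either the algorithm errs or $\mathcal A_x$ occurs for some $x$ with $1\le|x-k|\le m$. A union bound finishes the proof. ∎

## B Proof of Theorem 1

After Narrow, the algorithm makes $O(r^2)=O(n)$ weak comparisons. Hence $W\le(1+\varepsilon)n\ell/D$ for large $n$. Narrow takes $O(n\ell)$ time. Each call to Cut takes $O(r^2)$ time, because the scales shrink geometrically and only elements of $V$ need to be stored. All work after Narrow takes $O(r^3)=O(nL)$ time.

Since $\Pr[\mathcal G^c]\le\delta/2$, correctness follows if the probability that $\mathcal G$ holds and the output is wrong is at most $\delta/2$.

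**Part (a).** Suppose $\mathcal G$ holds and the output is wrong. By Lemma 8, some critical $x$ has $Z_x>H$. By Lemma 7(i), $Y_x>H-2K_x$. The variables $Y_x$ and $K_x$ depend on disjoint sets of pairs, so they are independent. The probability is therefore at most
$$\sum_{x\in I(k,r)}2e^{-\lambda H}\,\mathbb Ee^{2\lambda K_x}=O(r^2\cdot\delta r^{-3}),$$
which is at most $\delta/2$ for large $C_0$.

For the cost, Lemma 6 gives $\Pr[K_k>\ln r]=O(1/r)$. For large $C_0$ we have $H+2\ln r+1\le\gamma m/2$. By Lemmas 7(ii) and 9, the argument $i$ of Repair satisfies
$$\mathbb E[i\,\mathbf 1_{\mathcal G}]\le\ln r+\mathbb EN(H+2\ln r+1)+O(1)=2L/D+O(\log r).$$
On $\mathcal G$, the additional cost in Lemma 8 has expectation $O((1+\mathbb EK_{k,k})\log r)=O(\log r)$. The event $\mathcal G^c$ contributes $O(\delta r\log r)=O(1)$. Since $r=O(L)$, part (a) follows.

**Part (b).** For bounded $L$, exact selection within $V$ uses $O(1)$ strong comparisons. So fix $\zeta>0$, let $L$ be large, and set
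$$s=\big\lceil 2L/D+(\kappa+\zeta)\sqrt L\,\big\rceil.$$
For large $C_0$ we have $\gamma s/2+2\le\gamma m/2$. We show that this budget suffices. Letting $\zeta\to0$ slowly as $L\to\infty$ then proves the claim.

*1. Almost the whole budget goes to entrants.* There are $O(\log r)$ calls. By Lemma 8, the call Repair($s-d$) completes whenever $d\ge\Delta$, where $\Delta=C(K+1)\ln^2r$ for a constant $C\ge1$. The last completed call therefore has argument $i\ge s-2\Delta$. If no call completes, this inequality holds with $i=0$.

*2. Removing one element from the count.* For $x\in I(k,r)$, define $N_x(u)$ like $N(u)$, but omit $x$ and compute each margin $\mu_y$ without the pair $\{x,y\}$. Each margin changes by at most 1, so
$$N(u)-1\le N_x(u+1)\le N(u+2).$$
Let
$$Q_x=\max_{u\in\mathbb Z,\ 0\le u\le\gamma s/2}\big(N_x(u+1)-2u/\gamma\big)\ge0 .$$
The pair $(Q_x,K_x)$ is independent of $Y_x$. Bound the exponential of this maximum by a sum over its $O(L)$ terms, and apply (3). Since $\lambda\gamma s/2=(1+o(1))L$, for fixed $\theta>0$ we obtain
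$$\mathbb Ee^{\theta Q_x}\le\exp\big((F(\theta)+o(1))\sqrt L\big).\tag{5}$$

*3. What a wrong output implies.* Suppose $\mathcal G$ holds and the output is wrong. Some critical $x$ lies outside $M_i$. Then $M_i$ has $i$ elements, all of confidence at most $Z_x\le Y_x+2K$. Put $u=Y_x+4K+1$. If $u\le\gamma s/2$, Lemma 7(ii) gives
$$s-2\Delta\le i\le K+1+N(u)\le K+2+Q_x+2u/\gamma .$$
The inequality between the two ends also holds trivially if $u>\gamma s/2$. Multiply it by $D/2$ and use $K\le K_x$. For a constant $C'$,
$$\lambda Y_x\ge\frac D2s-\frac D2Q_x-A_x,\qquad A_x=C'(K_x+1)\ln^2r.\tag{6}$$

*4. The probability of (6).* By independence and Lemma 7, the unconditional probability of (6) is at most
$$2e^{-Ds/2}\,\mathbb Ee^{DQ_x/2+A_x}.$$
The function $F$ is continuous by dominated convergence. Fix $\theta>D/2$ with $F(\theta)\le F(D/2)+D\zeta/4$. Apply Hölder's inequality with exponent $2\theta/D$ and its conjugate. By (5) and Lemma 6,
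$$\mathbb Ee^{DQ_x/2+A_x}\le\exp\big((F(\theta)+o(1))\sqrt L+O(\ln^6r)\big).$$
Finally, $Ds/2\ge L+(F(D/2)+D\zeta/2)\sqrt L$ and $\ln^6 r=o(\sqrt L)$. Summing over the $2r$ choices of $x$ gives at most
$$4r\,\delta\exp\big(-(D\zeta/4-o(1))\sqrt L\big)\le\delta/2. \qquad ∎$$

## C Proof of Theorem 2

We may assume that $L$ is large. Take the radius $m=\lceil4L/D\rceil$, which is less than $k$ because $L\le\sqrt n$.

**Part (a).** Let $u=\lfloor(L-2\ln L)/\lambda\rfloor$. Lemma 11 gives $\Pr[S<N(u)]=O(1/L)$. Since $N(u)\le2m=O(L)$, Lemma 9 yields
$$\mathbb ES\ge\mathbb EN(u)-O(1)=\frac{2L}D-\frac{4\ln L}D-O(1).$$

**Part (b).** By part (a), we may assume $s=2L/D+O(\sqrt L)$, since larger $s$ satisfies the claim. Put $\theta=D/2$, so that $2\theta/\gamma=\lambda$.

For each $u$, tilt the law of the weak answers by the density $e^{\theta N(u)}/\mathbb Ee^{\theta N(u)}$. The indicators in $N(u)$ remain independent, with means
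$$\tilde q_x=\frac{q_xe^\theta}{1-q_x+q_xe^\theta}.$$
As functions of $q$, both $\tilde q-q$ and $\tilde q(1-\tilde q)$ satisfy the hypothesis of (2). So the tilted mean of $N(u)$ is $2u/\gamma+(a+o(1))\sqrt u$ for a constant $a$, and its tilted variance is $O(\sqrt u)$.

Take the least integer $u\ge0$ whose tilted mean is at least $s+L^{1/3}$. Then $\lambda u=L+O(\sqrt L)$, so $u\le\gamma m/2$. Comparing with $u-1$ shows that this mean is $s+o(\sqrt L)$. By Chebyshev's inequality, with tilted probability at least $1/2$,
$$s<N(u)\le s+o(\sqrt L).$$
Undoing the tilt and using (3),
$$\Pr[N(u)>s]\ge\tfrac12\,\mathbb E\big[e^{\theta N(u)}\big]\,e^{-\theta s-o(\sqrt L)}=\exp\big(\lambda u-\theta s+(F(\theta)-o(1))\sqrt L\big).$$
Since $S\le s$, Lemma 11 bounds the left side by $(2m+1)e^{\lambda u-L}$. Hence $\theta s\ge L+(F(\theta)-o(1))\sqrt L$, which is the claim. ∎

## D Proof of Theorem 3

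**Part (a).** Modify the first round of Narrow. Find the true medians of $R^-$ and $R^+$ using $O(n/b)$ strong comparisons [Blum et al., 1973]. When the bound in Lemma 4(i) holds, more than half of $R^\pm$ lies in the interval $J^\pm$, so its median lies there too.

For a fixed set of $\lfloor\alpha n\rfloor$ elements, replace each test by one strong comparison with the corresponding median. These tests never err in the sense of Section A.2. Easy elements need only one test. The count in that section now gives
$$S\le\alpha n+O(n/b)+O(L),\qquad W\le(1-\alpha+\varepsilon)n\ell/D,$$
with the same failure probability. The constant in $O(n/b)$ is absolute. Take $b$ large enough, and abort before either stated budget is exceeded.

**Part (b).** We may assume that no weak query is repeated.

*1. The inputs.* Take $g=\lceil n^{4/5}\rceil$ central elements with fixed distinct values in $(-1,1)$. Take $n_0=n-g$ outer elements, the $i$-th having value $\xi_i\cdot i$. The $\xi_i$ are independent uniform signs.

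Let $\nu$ be the number of negative signs. Except with probability $e^{-\Omega(n^{3/5})}=o(\delta)$, we have $1\le k-\nu\le g$, and the median is the $(k-\nu)$-th central element. The output thus determines $\prod_i\xi_i$ with error probability at most $(1+o(1))\delta$.

The true comparison of outer element $i$ with a central element, or with an outer element of smaller index, is given by $\xi_i$. Say that $i$ *owns* these pairs. Comparisons between central elements say nothing about the signs.

*2. The posterior.* Let $T_i$ be the sum of the queried weak answers on pairs owned by $i$, counting $+1$ when $i$ is reported larger. Given the seed and the final transcript, the likelihood factors over $i$, so the signs are independent.

Let $q_i$ be the posterior probability of the less likely value of $\xi_i$. It is 0 if $i$ owns a strong query, and otherwise
$$q_i=\frac1{1+e^{\lambda|T_i|}}\ge\tfrac12e^{-\lambda|T_i|}.$$
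Put $Q=\sum_iq_i$. Any guess of $\prod_i\xi_i$ has conditional error at least
$$\frac{1-\prod_i(1-2q_i)}2\ge\frac{1-e^{-2Q}}2\ge\frac Q{1+2Q}.$$
Markov's inequality gives $\Pr[Q\ge\ell\delta]\le(1+o(1))(2\delta+1/\ell)=2\delta+o(1)$.

*3. The evidence required.* Suppose $Q<\ell\delta$. At least $n_0-S$ indices own no strong query. For each of them, the inequality $\ln y\le y$ gives
$$\lambda|T_i|\ge-\ln(2q_i)\ge\ln\frac n{\ell\delta}-\frac{2nq_i}{\ell\delta}.$$
Summing over these indices,
$$\lambda\sum_i|T_i|\ge(n_0-S)(\ell-\ln\ell)-2n.\tag{7}$$

*4. The evidence available.* Write
$$\sum_i|T_i|=\sum_i\xi_iT_i+2\sum_i\max(0,-\xi_iT_i).$$
Each $\xi_iT_i$ is a position of a $\pm1$ walk with drift $\gamma$. By (1), its negative part has expectation $O(1)$. The last sum is therefore at most $n\ln\ell$ with probability $1-o(1)$.

The sum $\sum_i\xi_iT_i$ counts right minus wrong answers among the owned weak queries. It is the position of a single such walk after at most $W$ steps. By Kolmogorov's maximal inequality, this walk stays within $n$ of its mean for the first $n\ell/D$ steps, with probability $1-O(\ell/n)$.

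Thus, with probability at least $1-2\delta-o(1)$, either $W>n\ell/D$ or (7) gives
$$DW\ge(n_0-S)(\ell-\ln\ell)-O(n\ln\ell).$$
In both cases $S+DW/\ell\ge(1-o(1))n$. Averaging over the signs yields a fixed input with the same guarantee. ∎
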